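# How short can a representer theorem be? Convex versus general matrix regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task learning, the representer theorem of Argyriou, Micchelli and Pontil expands each of $n$ learned vectors in the inputs of all the tasks. It therefore says nothing once these inputs span the space. We determine how far the expansion can be shortened when the regularizer is convex. If one task has $m$ Gaussian inputs, then with high probability its solution lies within relative error $\varepsilon$ of a fixed subspace of dimension $(1+\delta)n(n+1)/2+O_\delta(mn/\varepsilon^2)$. This holds in every ambient dimension and for arbitrary data on the other tasks. Examples show that both terms are needed, including the constant $1/2$. As a consequence, the best such regularizer needs order $d/n$ examples to learn one relevant coordinate among $d$ when $n$ is below $\sqrt{2d}$ by a constant factor, but only $O(\log d)$ examples when $n\ge\sqrt{2d}+3$. Convexity cannot be dropped, since the rank succeeds with five tasks and three examples.

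## 1 Introduction

A representer theorem confines the solution of a learning problem to a subspace which is known before the outputs are seen. For a single task, this subspace is spanned by the inputs, provided that the regularizer is a nondecreasing function of the Hilbert space norm (Kimeldorf and Wahba, 1971; Schölkopf et al., 2001). This makes kernel methods computable. It also limits them: an algorithm which stays in the span of its inputs, or is invariant under rotations, needs order $d$ examples to find one relevant coordinate among $d$ (Ng, 2004; Warmuth and Vishwanathan, 2005).

Argyriou, Micchelli and Pontil (2009) studied the corresponding question for $n$ tasks, whose parameters $w_1,\dots,w_n\in\mathbb R^d$ are the columns of a matrix $W$. They considered the interpolation problem

$$\min\{\Omega(W):\ \langle w_t,x_{ti}\rangle=y_{ti},\ \ i=1,\dots,m_t,\ t=1,\dots,n\}\tag{1.1}$$

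and characterized the regularizers for which it always has a solution of the form

$$\hat w_t=\sum_{s=1}^n\sum_{i=1}^{m_s}c^{(t)}_{si}x_{si}.\tag{1.2}$$

We call such regularizers *admissible*.

Later work weakened the regularity assumptions in these characterizations and carried them to other settings (Dinuzzo and Schölkopf, 2012; Yu et al., 2013; Argyriou and Dinuzzo, 2014; Schlegel, 2018). More structured expansions are known for spectral regularizers (Argyriou et al., 2010) and variational Gram functions (Jalali et al., 2017), but they still involve every input.

Suppose that one task, the *target*, has few examples, while the remaining *auxiliary* tasks have many. The auxiliary inputs may then span $\mathbb R^d$ and single out a coordinate system. Formula (1.2) becomes vacuous. The known lower bounds based on the span or on symmetry, including those of Kamath et al. (2020) and Warmuth et al. (2024), no longer apply.

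Our first goal is to show that convex admissible regularizers nevertheless have a short expansion. If the target has $m$ Gaussian inputs, then its solutions are approximated by one fixed subspace of dimension $D$, with relative error

$$O_\delta\Big(\sqrt{mn/D}\Big)\qquad\text{whenever}\qquad D\ge(1+\delta)\,\frac{n(n+1)}2 .\tag{1.3}$$

*Neither $d$ nor the number of auxiliary examples appears.* Section 2 proves the underlying geometric inequality, which is deterministic. Section 3 derives (1.3) for interpolation and for regularization with the square loss.

Our second goal, in Section 4, is to show that *the expansion cannot be shortened further*. The rate in (1.3) is attained, and the conclusion fails when $D$ is a constant factor below $n^2/2$. We then obtain a sample size lower bound for the whole class of convex admissible regularizers, together with a matching construction. As $n$ passes $\sqrt{2d}$, the number of examples needed to learn a coordinate drops from order $\sqrt d$ to $O(\log d)$. We end with examples showing that convexity and the choice of loss both matter.

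### 1.1 Notation

We write $\mathbb N_n=\{1,\dots,n\}$ and denote by $\mathbf M_{d,n}$ the real $d\times n$ matrices. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. A *contraction* is a matrix of operator norm at most one. We use $A^+$ for the pseudoinverse and $\preceq$ for the positive semidefinite order.

The coordinate vectors are $e_j$. The coordinates of a vector $w$ are $w^j$, and $w^I$ is obtained from $w$ by setting those outside $I$ to zero. The letters $c,C$ denote positive absolute constants, which may change from line to line.

For a nonempty bounded set $T$ in a Euclidean space, the *Gaussian width* and the *Kolmogorov width* are

$$\ell(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle,\qquad \kappa_D(T)=\min_{\dim\mathcal L\le D}\ \sup_{u\in T}\operatorname{dist}(u,\mathcal L).$$

Here $g$ is standard Gaussian and $\mathcal L$ ranges over linear subspaces. The standard Gaussian inequalities (G1)–(G3) are stated in the appendix.

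## 2 Gaussian Width versus Dimension

A general convex set, such as the $\ell_1$ ball, can have small Gaussian width and yet be far from every subspace of low dimension. In this section we show that affine sections of the sublevel sets of convex admissible regularizers behave differently.

**Definition 2.1.** A function $\Omega:\mathbf M_{d,n}\to\mathbb R$ is *admissible* if $\Omega(W+P)\ge\Omega(W)$ whenever $W^\top P=0$. Equivalently, $\Omega(\Pi W)\le\Omega(W)$ for every $W$ and every orthogonal projection $\Pi$ of $\mathbb R^d$.

We recall two results of Argyriou et al. (2009), in the numbering of the arXiv version. Their Lemma 4.1 says that, when the minima in (1.1) are attained, this definition is equivalent to the representer theorem (1.2). Their Theorem 4.2 says that, for $d\ge2n$, a differentiable admissible function has the form $h(W^\top W)$, with $h$ nondecreasing for $\preceq$.

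**Lemma 2.1.** *If $d\ge2n$ and $\Omega$ is convex and admissible, then $\Omega(UW)\le\Omega(W)$ for every $W$ and every contraction $U\in\mathbf M_{d,d}$.*

**Proof.** The Moreau envelope $\Omega_\eta(W)=\min_Z\{\Omega(Z)+\|W-Z\|_F^2/\eta\}$ is continuously differentiable and tends to $\Omega$ pointwise as $\eta\to0^+$. Replacing $Z$ by $\Pi Z$ shows that it is admissible. Since $(UW)^\top UW\preceq W^\top W$, the theorem just quoted gives $\Omega_\eta(UW)\le\Omega_\eta(W)$. Now let $\eta\to0^+$. ∎

Thus a sublevel set containing $W_1,\dots,W_N$ contains every average $\frac1N\sum_jU_jW_j$ with contractions $U_j$. The main step is to show that these averages reach far from the ordinary mean in many directions. Write

$$\bar W=\frac1N\sum_{j\in\mathbb N_N}W_j,\qquad Z(\lambda)=\sum_{j\in\mathbb N_N}\lambda_jW_j\quad(\lambda\in\mathbb R^N).$$

**Lemma 2.2.** *Let $W_1,\dots,W_N\in\mathbf M_{d,n}$, and let $F\subseteq\mathbb R^N$ be a subspace of dimension $k\ge1$ such that*

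$$\bar W^\top Z(\lambda)+Z(\lambda)^\top\bar W=0\qquad\forall\lambda\in F.\tag{2.1}$$

*There are a subspace $F'\subseteq F$ of dimension at least $k/2$ and a seminorm $\rho$ on $F'$ with the following properties.*

*(a) If $\rho(\lambda)\le1$, then $\bar W+Z(\lambda)=\frac1N\sum_jU_jW_j$ for some contractions $U_j$.*

*(b) If $g$ is standard Gaussian in $F'$, then $\mathbb E\rho(g)\le2N\sqrt{n/k}\,\big(2+8n/\sqrt k\big)$.*

**Proof.** Set $\beta=4n/k$. Lemma A.1 in the appendix provides matrices $V_j\in Z(F)$, a matrix $\Sigma\succeq0$ and a subspace $F_1\subseteq F$ of dimension at least $3k/4$ such that

$$\sum_jV_j^\top W_j=\Sigma,\qquad V_j^\top V_j\preceq\beta\Sigma,\qquad\sum_iZ(b_i)^\top Z(b_i)\preceq\Sigma,\tag{2.2}$$

the last for every orthonormal family $(b_i)$ in $F_1$. Define

$$Q_j=\bar W+\frac{V_j}{\beta N},\qquad H=\bar W^\top\bar W+\frac{\Sigma}{\beta N^2}.$$

The cross terms in $Q_j^\top Q_j$ vanish by (2.1). Hence (2.2) gives

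$$Q_j^\top Q_j\preceq H,\qquad\frac1N\sum_jQ_j^\top W_j=H.$$

Let $W\in\mathbf M_{d,n}$ satisfy $W^\top W\preceq H$. Both $W(H^+)^{1/2}$ and $Q_j(H^+)^{1/2}$ are contractions, and so is $U_j=WH^+Q_j^\top$. Since $\ker H\subseteq\ker W$,

$$\frac1N\sum_jU_jW_j=WH^+H=W.\tag{2.3}$$

For $\lambda\in F_1$, put $Y(\lambda)=Z(\lambda)(\Sigma^+)^{1/2}$ and $\rho(\lambda)=N\sqrt\beta\,\|Y(\lambda)\|_{\rm op}$. By (2.2), $\ker\Sigma\subseteq\ker Z(\lambda)$, so $Z(\lambda)=Y(\lambda)\Sigma^{1/2}$. If $\rho(\lambda)\le1$, the matrix $W=\bar W+Z(\lambda)$ therefore satisfies

$$W^\top W=\bar W^\top\bar W+Z(\lambda)^\top Z(\lambda)\preceq H.$$

Together with (2.3), this proves (a) on all of $F_1$.

By (2.2), the quadratic form $\|Y(\lambda)\|_F^2$ on $F_1$ has trace at most $n$. At most $n/\beta=k/4$ of its eigenvalues exceed $\beta$. Let $F'$ be spanned by the remaining eigenvectors, so that $\dim F'\ge k/2$.

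For a unit vector $v\in\mathbb R^n$, the function $\lambda\mapsto\|Y(\lambda)v\|$ is $\sqrt\beta$-Lipschitz on $F'$, and $\mathbb E\|Y(g)v\|^2\le1$ by (2.2). The unit sphere of $\mathbb R^n$ has a $1/2$-net of at most $5^n$ points. Applying (G1) to this net yields

$$\mathbb E\|Y(g)\|_{\rm op}\le2\big(1+\sqrt{2\beta n\log5}\big)\le2+8n/\sqrt k,$$

which is (b). ∎

Condition (2.1) consists of $n(n+1)/2$ linear equations, and this is the source of the threshold in (1.3). In this section and the next, $D$ is an integer with

$$D>\frac{n(n+1)}2,\qquad\text{and}\qquad\theta=1-\frac{n(n+1)}{2D}.\tag{2.4}$$

The following theorem is stated for a cone, so that it also covers unbounded sets.

**Theorem 2.1.** *Let $\mathcal A\subseteq\mathbf M_{d,n}$ be an affine subspace and $S\subseteq\mathbf M_{d,n}$ a convex set which meets $\mathcal A$. Assume that $UW\in S$ for all $W\in S\cap\mathcal A$ and all contractions $U$. Let $\pi:\mathbf M_{d,n}\to\mathbb R^p$ be linear, and let $T$ be the intersection of the unit ball of $\mathbb R^{p+1}$ with the cone*

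$$\{(s\,\pi W,\ s):\ W\in S\cap\mathcal A,\ s\ge0\}.$$

*Then*

$$\kappa_D(T)\le C\,\theta^{-5/2}\sqrt{n/D}\ \ell(T).$$

**Proof.** We may assume that $\kappa=\kappa_D(T)>0$. Let $N=D+1$. As in Auerbach's lemma, choose $u_1,\dots,u_N\in T$ spanning a parallelepiped whose volume is at least half the supremum of such volumes. Each $u_j$ is at distance at least $\kappa/2$ from the span of the others, since otherwise replacing it would more than double the volume. Let $A$ have columns $u_j$. The diagonal entries of $(A^\top A)^{-1}$ are the inverse squares of these distances, so

$$\operatorname{tr}A^\top A\le N,\qquad\operatorname{tr}(A^\top A)^{-1}\le4N/\kappa^2.\tag{2.5}$$

Write $u_j=(\pi W_j,s_j)$, where $s_j>0$ and $W_j/s_j\in S\cap\mathcal A$. Let $\bar u$ and $\bar s$ be the means of the $u_j$ and the $s_j$. There is a subspace $F\subseteq\mathbb R^N$ of dimension $k=\theta D$ on which both (2.1) and $\sum_j\lambda_js_j=0$ hold. Take $F'$ and $\rho$ from Lemma 2.2. If $\lambda\in F'$ and $\rho(\lambda)\le1$, then

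$$\frac{\bar W+Z(\lambda)}{\bar s}=\sum_j\frac{(1/N+\lambda_j)s_j}{\bar s}\,\frac{W_j}{s_j}=\sum_j\frac{s_j}{N\bar s}\,U_j\frac{W_j}{s_j}.$$

The first sum is an affine combination of points of $\mathcal A$, and the second is a convex combination of points of $S$. Thus $\bar u+A\lambda$ lies in the cone. Setting $q(\lambda)=\rho(\lambda)+\|A\lambda\|$, we obtain

$$\bar u+A\lambda/q(\lambda)\in2T\qquad\forall\lambda\in F'\setminus\{0\}.\tag{2.6}$$

Write the restriction of $A$ to $F'$ in polar form $OB$, where $O:F'\to\mathbb R^{p+1}$ is an isometry and $B$ is positive definite on $F'$. If $g'$ is standard Gaussian in $\mathbb R^{p+1}$, then $g=O^\top g'$ is standard Gaussian in $F'$. Put $\xi=\langle g,Bg\rangle^{1/2}$, so that $\langle g',Ag\rangle=\xi^2$. By (2.6) and the Cauchy–Schwarz inequality,

$$2\ell(T)\ge\mathbb E\frac{\xi^2}{q(g)}\ge\frac{(\mathbb E\xi)^2}{\mathbb Eq(g)}\ge\frac{\operatorname{tr}B}{3\,\mathbb Eq(g)}.\tag{2.7}$$

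The last step uses Hölder's inequality $(\mathbb E\xi^2)^3\le(\mathbb E\xi)^2\,\mathbb E\xi^4$, with $\mathbb E\xi^2=\operatorname{tr}B$ and $\mathbb E\xi^4\le3(\operatorname{tr}B)^2$.

Since $B^2$ is the compression of $A^\top A$ to $F'$, eigenvalue interlacing and (2.5) give $\operatorname{tr}B^{-2}\le4N/\kappa^2$. Hölder's inequality and $N\le2D$ now imply

$$\operatorname{tr}B\ge\frac{(\dim F')^{3/2}}{(\operatorname{tr}B^{-2})^{1/2}}\ge\frac{\theta^{3/2}D\kappa}{8}.$$

On the other hand, $n^2\le2D$, so Lemma 2.2(b) and (2.5) give

$$\mathbb Eq(g)\le4\sqrt{nD/\theta}\,\big(2+8\sqrt{2/\theta}\big)+\sqrt{2D}\le58\sqrt{nD}/\theta.$$

Substituting these two bounds in (2.7) completes the proof. ∎

## 3 Short Representer Theorems for Interpolation Problems

We take the first task as the target and write $m=m_1$, $x_i=x_{1i}$ and $y_i=y_{1i}$. Let $X\in\mathbf M_{d,m}$ have columns $x_i$. The auxiliary constraints, which we assume to be satisfiable, define an affine subspace $\mathcal A$. Problem (1.1) becomes

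$$\min\{\Omega(W):\ W\in\mathcal A,\ X^\top w_1=y\}.\tag{3.1}$$

As in the original representer theorem, a solution must be selected when there are several. For convex $\Omega$, we let $\hat W$ be the solution of least Frobenius norm. For inputs with covariance $\Lambda$, we measure errors in the prediction norm $\|w\|_\Lambda=\|\Lambda^{1/2}w\|$.

**Theorem 3.1.** *Let $\Omega$ be convex and admissible. Fix the auxiliary data, a positive definite matrix $\Lambda$, a sample size $m$, a number $R>0$, and $D$ as in (2.4). There is a subspace $\mathcal L\subseteq\mathbb R^d$ of dimension at most $D$ with the following property.*

*If $x_1,\dots,x_m$ are independent with law $N(0,\Lambda)$, then with probability at least $1-e^{-2m}$,*

$$\min_{v\in\mathcal L}\|\hat w_1-v\|_\Lambda\le C\,\theta^{-5/2}\sqrt{\frac{mn}D}\,\big(R^2+\|\hat w_1\|_\Lambda^2\big)^{1/2}\tag{3.2}$$

*simultaneously for all $y$ with $\|y\|\le R\sqrt m$ for which (3.1) has a solution.*

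The idea is to raise the level of the regularizer until the Gaussian width reaches order $\sqrt m$. At that level all bounded outputs can already be interpolated, so no solution lies higher. The link between width and random linear equations goes back to Gordon (1985) and is standard in convex recovery (Chandrasekaran et al., 2012).

**Lemma 3.1.** *Let $\mathcal A\subseteq\mathbf M_{d,n}$ be an affine subspace and $\pi:\mathbf M_{d,n}\to\mathbb R^p$ a linear map. Let $\Phi:\mathbf M_{d,n}\to\mathbb R$ be convex, have a unique minimizer on $\mathcal A$, and satisfy $\Phi(UW)\le\Phi(W)$ for all $W\in\mathcal A$ and all contractions $U$. Let $G\in\mathbf M_{p,m}$ be standard Gaussian.*

*There are a fixed subspace $\mathcal L\subseteq\mathbb R^p$ of dimension at most $D$ and an event of probability at least $1-e^{-2m}$ on which the following holds. If $\|z\|\le\sqrt m$, $W\in\mathcal A$ and*

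$$\Phi(W)\le\inf\{\Phi(W'):\ W'\in\mathcal A,\ G^\top\pi W'=z\},\tag{3.3}$$

*then*

$$\operatorname{dist}(\pi W,\mathcal L)\le C\,\theta^{-5/2}\sqrt{mn/D}\,\big(1+\|\pi W\|^2\big)^{1/2}.\tag{3.4}$$

**Proof.** Let $t_0=\min_{\mathcal A}\Phi$. For $t\in[t_0,\infty]$, let $S_t=\{\Phi\le t\}$ and let $T_t$ be the corresponding set in Theorem 2.1. The set $T_{t_0}$ is a segment, with $\ell(T_{t_0})\le1$. Define

$$t^*=\sup\{t\ge t_0:\ \ell(T_t)\le5\sqrt m\}.$$

If $t^*>t_0$, moving towards the minimizer shows that $T_{t^*}$ lies in the closure of $\bigcup_{t<t^*}T_t$. By monotone convergence, $\ell(T_{t^*})\le5\sqrt m$ in every case. Apply Theorem 2.1 to $T_{t^*}$, and let $\mathcal L$ be the projection of the resulting subspace onto $\mathbb R^p$. Taking $s=(1+\|\pi W\|^2)^{-1/2}$ proves (3.4) for all $W\in S_{t^*}\cap\mathcal A$. If $t^*=\infty$, we are done.

Otherwise, let $t>t^*$. The projection of $T_t$ onto $\mathbb R^p$ has Gaussian width at least $\ell(T_t)-1>4\sqrt m$. By (G2) and (G1), the event

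$$\min_{\|a\|=1}\ \sup_{(v,s)\in T_t}\langle Ga,v\rangle>\sqrt m\tag{3.5}$$

has probability at least $1-e^{-2m}$, because its left side is 1-Lipschitz in $G$. These events are nested, so their intersection over $t>t^*$ obeys the same bound.

Suppose that (3.5) holds and that some $z$ with $\|z\|\le\sqrt m$ lies outside the convex set $G^\top\pi(S_t\cap\mathcal A)$. Separation gives a unit vector $a$ with

$$\langle Ga,\pi W\rangle\le\langle a,z\rangle\le\sqrt m\qquad\forall\, W\in S_t\cap\mathcal A.$$

This contradicts (3.5), since $0\le s\le1$ on $T_t$. Hence, on the intersection of the events, the infimum in (3.3) is at most $t^*$, and (3.4) follows. ∎

**Proof of Theorem 3.1.** If $d\le D$, take $\mathcal L=\mathbb R^d$. Otherwise $d\ge n(n+1)/2+2\ge2n$, and Lemma 2.1 applies. For each $r\in\mathbb N$, use Lemma 3.1 with

$$\Phi_r(W)=\Omega(W)+\|W\|_F^2/r,\qquad\pi W=\Lambda^{1/2}w_1/R,\qquad G=\Lambda^{-1/2}X,\qquad z=y/R.$$

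We obtain events $\mathcal B_r$ and subspaces $\mathcal L_r$, which we enlarge to dimension $D$. Pass to a subsequence along which $\mathcal L_r$ converges to a subspace $\mathcal L_\infty$. With probability at least $1-e^{-2m}$, infinitely many of the remaining events $\mathcal B_r$ occur.

Let $\hat W_r$ solve (3.1) with $\Phi_r$ in place of $\Omega$. It satisfies (3.3). Comparing it with $\hat W$ gives

$$\|\hat W_r\|_F\le\|\hat W\|_F,\qquad\Omega(\hat W_r)\le\Omega(\hat W)+\|\hat W\|_F^2/r.$$

Therefore $\hat W_r\to\hat W$. Passing to the limit in (3.4) proves (3.2) with $\mathcal L=\Lambda^{-1/2}\mathcal L_\infty$. ∎

Regularization with the square loss costs one more column.

**Corollary 3.1.** *For fixed $\gamma>0$, Theorem 3.1 also holds for the problem*

$$\min_W\ \sum_{t,i}\big(\langle w_t,x_{ti}\rangle-y_{ti}\big)^2+\gamma\,\Omega(W),$$

*with $n+1$ in place of $n$ in (2.4) and (3.2).*

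**Proof.** Let $e(W)\in\mathbb R^M$ be the vector of auxiliary residuals. The block diagonal matrices $\operatorname{diag}(W,e(W))$ form an affine subspace $\mathcal A$ of $\mathbf M_{d+M,n+1}$. On a matrix with diagonal blocks $W$ and $e$, define

$$\Phi_r=\gamma\,\Omega(W)+\|e\|^2+\|W\|_F^2/r.$$

If $U$ is a contraction, the diagonal blocks of $U\operatorname{diag}(W,e)$ are $U_{11}W$ and $U_{22}e$, where $U_{11}$ and $U_{22}$ are contractions. Thus Lemma 3.1 applies. The minimizer of $\|X^\top w_1-y\|^2+\Phi_r$ on $\mathcal A$ satisfies (3.3), by comparison with any matrix which interpolates the target data. The rest of the preceding proof is unchanged. ∎

## 4 Lower Bounds for Matrix Learning Problems

We now show that Theorem 3.1 is sharp and apply it to a learning problem. Throughout this section $\Lambda$ is the identity.

### 4.1 Exploiting Auxiliary Tasks

We say that a regularizer and its auxiliary data *realize* a function $\psi:\mathbb R^d\to\mathbb R$ if

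$$\min\{\Omega(W):\ W\in\mathcal A,\ w_1=w\}$$

is attained for every $w$ and is a strictly increasing function of $\psi(w)$. The first columns of the solutions of (3.1) are then exactly the interpolants which minimize $\psi$.

The next lemma realizes the group Lasso (Yuan and Lin, 2006) with one task per group, and the elastic net (Zou and Hastie, 2005) with one *pair* of tasks per coordinate. The function $\Psi$ in its proof was introduced by Zhou et al. (2011) to encourage orthogonality; see also Jalali et al. (2017).

**Lemma 4.1.** *(a) Let $I_2,\dots,I_n$ partition $\mathbb N_d$ and let $\alpha\ge0$. A convex admissible regularizer on $\mathbf M_{d,n}$ realizes $\alpha\|w\|^2+2\sum_t\|w^{I_t}\|$.*

*(b) If $d\le\binom{n-2}2$, an admissible norm on $\mathbf M_{d,n}$ realizes $\|w\|^2+2\|w\|_1$.*

**Proof.** (a) Give task $t\ge2$ the examples $(e_j,0)$, $j\in I_t$, and let

$$\Omega(W)=\alpha\|w_1\|^2+2\sum_{t\ge2}\|w_1-w_t\|.$$

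This function is convex and does not increase under orthogonal projections. The least feasible value of $\|w_1-w_t\|$ is $\|w_1^{I_t}\|$.

(b) Put $q=n-2$, and write $W=(w,z,V)$ with $V=(v_1,\dots,v_q)$. Define

$$\Psi(V)=\sum_s\|v_s\|^2+\frac1q\sum_{s\ne t}|\langle v_s,v_t\rangle|=\max_B\|V(I+B)^{1/2}\|_F^2 .$$

Here $B$ ranges over symmetric matrices with zero diagonal and other entries $\pm1/q$, so $\|B\|_{\rm op}<1$. Hence $\sqrt\Psi$ is an admissible norm, bounded by $\sqrt2\,\|\cdot\|_F$. It follows that

$$\Omega(W)=\sqrt{\Psi(V)}+2\Big\|w+z-\sum_sv_s\Big\|+\|z\|$$

is an admissible norm as well.

Assign to each $j\in\mathbb N_d$ its own two-element subset $\{a(j),b(j)\}$ of $\mathbb N_q$. Using coordinate vectors as inputs, impose the constraints

$$z^j=q,\qquad v_{b(j)}^j=q,\qquad v_s^j=0\quad\text{for }s\notin\{a(j),b(j)\}.$$

The free entries $u^j=v^j_{a(j)}$ form a vector $u\in\mathbb R^d$, and we write $V=V(u)$. Then $\sum_sv_s=u+z$. Moreover, $\langle v_{a(j)},v_{b(j)}\rangle=qu^j$, and all other pairs of distinct columns of $V$ are orthogonal. Therefore

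$$\Psi(V(u))=q^2d+\|u\|^2+2\|u\|_1,\qquad\Omega(W)=\sqrt{\Psi(V(u))}+2\|w-u\|+q\sqrt d.$$

The function $u\mapsto\sqrt{\Psi(V(u))}$ is $\sqrt2$-Lipschitz, so the minimum over $u$ is attained at $u=w$. ∎

### 4.2 Optimality of the Expansion

**Theorem 4.1.** *(a) Let $n\ge4$, $d=\binom{n-2}2$ and $m=\lceil18+72\log(2d)\rceil$. There are an admissible norm and auxiliary data for which the following holds with probability greater than $1/2$. For every $\delta\in(0,1)$ and every subspace $\mathcal L$ of dimension at most $(1-\delta)d$, some $y$ with $\|y\|\le2\sqrt m$ gives*

$$\|\hat w_1\|=1,\qquad\operatorname{dist}(\hat w_1,\mathcal L)\ge\sqrt\delta.$$

*(b) Let $n\ge2$, $m\ge1$ and $D\ge n^2/2$. There are $d$, a convex admissible regularizer and auxiliary data with the following property. For every subspace $\mathcal L$ of dimension at most $D$, with probability at least $3/4$, some $y$ with $\|y\|\le\sqrt m$ gives*

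$$\|\hat w_1\|\le1,\qquad\operatorname{dist}(\hat w_1,\mathcal L)\ge c\min\big\{1,\sqrt{mn/D}\big\}.$$

In part (a), $mn/d\to0$ as $n\to\infty$. Thus the constant $1/2$ in (1.3) cannot be lowered, even if the subspace is chosen after seeing the inputs. Part (b) shows that the rate in (1.3) is optimal in $m$, $n$ and $D$ together.

**Proof.** (a) Use Lemma 4.1(b). By Lemma A.2 with groups of size one, with probability at least $3/4$ the outputs $y=X^\top e_j$ give $\hat w_1=e_j$ for every $j$. By (G1), all these outputs have norm at most $2\sqrt m$, except with probability at most $de^{-m/2}<1/8$. The claim follows from the identity

$$\sum_{j\in\mathbb N_d}\operatorname{dist}(e_j,\mathcal L)^2=d-\dim\mathcal L.\tag{4.1}$$

(b) Use Lemma 4.1(a) with $\alpha=0$ and $n-1$ groups of size $b=\lceil16D/(n-1)\rceil$, so that $d\ge16D$. Let $I$ be the almost surely unique group maximizing $\|x_1^I\|$, and put $u=x_1^I/\|x_1^I\|$. For every $w$,

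$$\langle w,x_1\rangle\le\|x_1^I\|\sum_t\|w^{I_t}\|,$$

with equality only for nonnegative multiples of $u$. Hence, for every $\tau>0$, the outputs $y=\tau X^\top u$ give $\hat w_1=\tau u$.

By symmetry, $\mathbb Euu^\top$ is $1/d$ times the identity. The projection of $u$ onto $\mathcal L$ therefore has expected squared norm at most $1/16$. Since $u$ is independent of $x_2,\dots,x_m$, (G1) gives

$$\mathbb E\|X^\top u\|\le\sqrt b+\sqrt{2\log n}+\sqrt m\le8\sqrt{D/n}+\sqrt m=:K.$$

Here we used $b\le34D/n$ and $\log n\le2D/n$. By Markov's inequality, with probability at least $3/4$ we have both $\operatorname{dist}(u,\mathcal L)\ge1/\sqrt2$ and $\|X^\top u\|\le8K$. Choose $\tau=\sqrt m/(8K)$. ∎

### 4.3 Learning a Relevant Coordinate

Let $m^*(d,n)$ be the least $m$ for which some convex admissible regularizer and some auxiliary data learn every coordinate. By this we mean that, for each $j$, with probability at least $1/2$ the outputs $y=X^\top e_j$ give $\hat w_1=e_j$. The regularizer and the auxiliary data may be designed freely for this purpose, but cannot depend on $j$ or $X$.

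**Theorem 4.2.** *(a) If $n\ge2$, $\delta\in(0,1)$ and $n(n+1)/2\le(1-\delta)d$, then*

$$c\,\delta^6\,\frac dn\le m^*(d,n)\le C\,\frac dn.$$

*The lower bound remains true if success only requires $\|\hat w_1-e_j\|\le\sqrt\delta/4$.*

*(b) If $n\ge\sqrt{2d}+3$, then $m^*(d,n)\le C\log(2d)$.*

**Proof.** For (b), combine Lemmas 4.1(b) and A.2. For the upper bound in (a), combine Lemma 4.1(a), with $\alpha=1$ and groups of size at most $\lceil d/(n-1)\rceil$, with Lemma A.2. The logarithmic term is absorbed because $d/n\ge\sqrt{d/2}$.

For the lower bound we may assume $d\ge4/\delta$, since otherwise it follows from $m\ge1$. Put $D=\lfloor(1-\delta/4)d\rfloor$. Then $D\ge(1-\delta/2)d$ and $\theta\ge\delta/2$. Let $\mathcal L$ be given by Theorem 3.1 with $R=2$. By (4.1), some $j$ satisfies $\operatorname{dist}(e_j,\mathcal L)\ge\sqrt\delta/2$.

Markov's inequality gives $\|X^\top e_j\|\le2\sqrt m$ with probability at least $3/4$. Since $3/4-e^{-2}>1/2$, a successful method has an outcome on which both (3.2) and $\|\hat w_1-e_j\|\le\sqrt\delta/4$ hold. On this outcome $\|\hat w_1\|\le2$, and so

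$$\sqrt\delta/4\le\operatorname{dist}(\hat w_1,\mathcal L)\le C\,\delta^{-5/2}\sqrt{mn/d}.$$

Rearranging proves the claim. ∎

### 4.4 Examples

Theorem 4.2(a) covers the trace norm, all Schatten norms, and their compositions with right multiplication by a fixed matrix. It does not extend to the *rank*, which is admissible but not convex.

To see this, let $d=2k$ and $n=5$, and put $\Delta=\operatorname{diag}(2,\dots,k+1)$. We use a classical configuration of four subspaces (Gelfand and Ponomarev, 1972). Choose auxiliary data expressing the affine constraints

$$w_2=(p_2,0),\qquad w_3=(0,p_3),\qquad w_4=(p_4,p_4),\qquad w_5=(p_5,\Delta p_5),$$

where each $p_t\in\mathbb R^k$ has coordinate sum one. Every feasible $W$ has rank at least two. If the rank equals two, then $w_4$ and $w_5$ lie in the span of $w_2$ and $w_3$. This forces all the $p_t$ to equal one eigenvector of $\Delta$, which must be a coordinate vector. Thus $w_1$ has a completion of rank two exactly when it is supported on $\{i,k+i\}$ for some $i$.

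Now take $m=3$ and $y=X^\top e_j$. The minimal rank is two, so for every solution the vector $w_1-e_j$ has at most three nonzero coordinates. Almost surely any three rows of $X$ are linearly independent, and hence $w_1=e_j$. With five tasks, therefore, *the rank needs three examples, while every convex admissible regularizer needs order $d$*.

The choice of loss in Corollary 3.1 also matters. Take the absolute loss, $n=2$ and $\gamma\,\Omega(W)=\sqrt d\,\|w_1-w_2\|$, and give the second task the examples $(e_i,0)$, $i\in\mathbb N_d$. Minimizing over $w_2$ leaves the objective $\|X^\top w-y\|_1+\|w\|_1$. For $y=X^\top e_j$, the vector $a$ of Lemma A.2, with groups of size one, bounds this objective below by

$$1+\tfrac12\|X^\top(w-e_j)\|_1+\tfrac12\sum_{i\ne j}|w^i|.$$

So $e_j$ is the only minimizer, and $O(\log d)$ examples suffice. Here the auxiliary loss itself supplies the $\ell_1$ norm.

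## 5 Conclusion

For a convex admissible regularizer and a task with $m$ Gaussian inputs, the expansion in all the data can be replaced, up to error $\varepsilon$, by an expansion in about $n^2/2+O(mn/\varepsilon^2)$ fixed vectors. In general no shorter expansion is possible. The same bound limits what auxiliary tasks can contribute to learning a sparse target.

Several questions remain. We have not optimized the dependence on $\theta$, so the width of the transition at $n=\sqrt{2d}$ is undetermined. Our proof shows that the subspace exists but gives no efficient way to compute it. Finally, Theorem 2.1 makes no assumption on the inputs, and it would be useful to know for which other input distributions Theorem 3.1 holds.

## Appendix

We use three standard facts.

**(G1)** If $f$ is $L$-Lipschitz and $g$ is standard Gaussian, then $f(g)$ deviates from its mean by more than $Lt$ in a given direction with probability at most $e^{-t^2/2}$. For $q$ such functions, $\mathbb E\max_if_i(g)\le\max_i\mathbb Ef_i(g)+L\sqrt{2\log q}$ (Boucheron et al., 2013, Chapters 2 and 5).

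**(G2)** If $T$ is a nonempty subset of the unit ball of $\mathbb R^p$ and $G\in\mathbf M_{p,m}$ is standard Gaussian, then $\mathbb E\min_{\|a\|=1}\sup_{v\in T}\langle Ga,v\rangle\ge\ell(T)-\sqrt m$ (Gordon, 1985).

**(G3)** For $b\le m$, the least singular value of a standard Gaussian $b\times m$ matrix is at least $\sqrt m-\sqrt b-t$, except with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

The first lemma is a version, for matrices under linear constraints, of the coherence reducing reweighting of Cohen et al. (2015, Lemma 1). The use of an extremal determinant follows Lewis (1978).

**Lemma A.1.** *Let $W_1,\dots,W_N\in\mathbf M_{d,n}$, let $F\subseteq\mathbb R^N$ be a nonzero subspace, and let $\beta>0$. There are $V_1,\dots,V_N\in Z(F)$, a matrix $\Sigma\succeq0$ and a subspace $F_1\subseteq F$ of codimension at most $n/\beta$ in $F$ for which (2.2) holds.*

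**Proof.** Let the columns of $B$ be a basis of $F$. For $\nu\in[1,\infty)^N$, put $\Delta=\operatorname{diag}(\nu)$ and

$$K=B(B^\top\Delta B)^{-1}B^\top,\qquad V_j=Z(Ke_j),\qquad\Sigma=\sum_{i,j}K_{ij}W_i^\top W_j.$$

Then $V_j\in Z(F)$ and $\sum_jV_j^\top W_j=\Sigma$. From $K\Delta K=K$ and $\partial K/\partial\nu_j=-Ke_je_j^\top K$ we get

$$\sum_j\nu_jV_j^\top V_j=\Sigma,\qquad\frac{\partial\Sigma}{\partial\nu_j}=-V_j^\top V_j.\tag{A.1}$$

The linear map from $K$ to $\Sigma$ sends $bb^\top$ to $Z(b)^\top Z(b)$, so it preserves the order $\preceq$. Consequently

$$\Sigma(\mathbf 1)/\max_j\nu_j\preceq\Sigma(\nu)\preceq\Sigma(\mathbf 1).$$

In particular, the range of $\Sigma$ does not depend on $\nu$. We take determinants on this range, with value one if it is $\{0\}$. The same inequality shows that $\log\det\Sigma(\nu)+\beta\sum_j\nu_j$ attains its minimum on $[1,\infty)^N$. Fix a minimizer.

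By (A.1), the optimality conditions say that $\tau_j:=\operatorname{tr}(\Sigma^+V_j^\top V_j)\le\beta$, with equality on $J=\{j:\nu_j>1\}$. Also by (A.1), the range of $V_j^\top V_j$ lies in that of $\Sigma$, and so $V_j^\top V_j\preceq\beta\Sigma$. Moreover,

$$\beta|J|\le\sum_j\nu_j\tau_j=\operatorname{rank}\Sigma\le n.$$

Let $F_1$ consist of the vectors in $F$ which vanish on $J$. On $F_1$, the inner product $\lambda^\top\Delta\mu$ is the standard one. Any orthonormal family in $F_1$ thus extends to a basis $(b_i)$ of $F$ which is orthonormal for this inner product. For such a basis $K=\sum_ib_ib_i^\top$, and hence $\Sigma=\sum_iZ(b_i)^\top Z(b_i)$. This gives the last part of (2.2). ∎

The second lemma is a routine dual certificate argument.

**Lemma A.2.** *Partition $\mathbb N_d$ into groups of size at most $b$. Let $X\in\mathbf M_{d,m}$ be standard Gaussian, with $m\ge18b+72\log(2d)$. With probability at least $3/4$, for every group $I$ and every $j\in I$ there is $a\in\mathbb R^m$ such that*

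$$\|a\|\le\tfrac12,\qquad(Xa)^I=e_j,\qquad\|(Xa)^{I'}\|\le\tfrac12\quad\text{for all groups }I'\ne I.$$

*On this event, each $e_j$ is the only minimizer of $\psi(w)=\|w\|^2+2\sum_I\|w^I\|$ subject to $X^\top w=X^\top e_j$.*

**Proof.** Put $t=2\sqrt{\log(2d)}$, so that $\sqrt m\ge3(\sqrt b+t)$ and $e^{-t^2/2}=1/(4d^2)$. Let $a$ be the solution of least norm of $(Xa)^I=e_j$. By (G3),

$$\|a\|\le\frac1{2(\sqrt b+t)}$$

except with probability at most $1/(4d^2)$. The vector $a$ is independent of the rows of $X$ outside $I$. By (G1), for each $I'\ne I$ we have $\|(Xa)^{I'}\|\le(\sqrt b+t)\|a\|$, except with the same probability. A union bound over at most $d^2$ events proves the first claim.

The vector $4Xa$ is then a subgradient of $\psi$ at $e_j$ and is orthogonal to $\ker X^\top$. Since $\psi$ is strictly convex, the second claim follows. ∎
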